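# A two-thirds law for deterministic algorithms approaching the minimum-norm fixed point from inside, and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Browder's implicit scheme and the hybrid projection methods approach the minimum-norm fixed point $x^*$ of a nonexpansive mapping from inside the ball of radius $\|x^*\|$ about the origin. We determine how fast this can be done when $\|x^*\|$ is not given. In an infinite-dimensional Hilbert space, every deterministic algorithm that makes $n$ evaluations, always inside this ball, has worst-case fixed point residual at least $cn^{-2/3}\|x^*\|$. With suitable parameters, the relaxed iteration of Tang and Zong stays in the ball and attains this order. If the ball is enlarged by a factor $1+\delta$ with $0\le\delta\le1$, the optimal order is $1/(n^{2/3}+n\sqrt\delta)$. For the relaxed iteration itself, the lower bound already holds in the plane. As applications, we bound the speed of hybrid projection methods, and we show that for the consistent multiple-set split feasibility problem the relaxed iteration can stay in the ball with residual $O(1/n)$.

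**Keywords:** Minimum-norm fixed point, nonexpansive mappings, relaxed iteration, oracle lower bound, hybrid projection method.

**2020 MSC:** 47H10, 47J26, 90C25, 90C60.

## 1. Introduction

Feasibility and reconstruction problems are often written as fixed point equations for a nonexpansive mapping $T:C\to C$, where $C$ is a closed convex subset of a real Hilbert space $H$. When there are many solutions, a usual choice is the one of least norm,
$$x^*=P_{\mathrm{Fix}(T)}0 .$$
Building on Browder [3] and Halpern [8], Cui and Liu [7] and Yao and Xu [19] approximated $x^*$ by the implicit scheme
$$x_t=P_C((1-t)Tx_t),\qquad t\in(0,1), \tag{1.1}$$
and by the explicit scheme
$$x_{k+1}=P_C((1-t_k)Tx_k),\qquad k\ge0. \tag{1.2}$$
Tang and Zong [17] studied cyclic and simultaneous relaxed versions for a finite family $T_1,\dots,T_N$. Their basic form is
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kP_C((1-t_k)Tx_k), \tag{1.3}$$
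where $T$ is a composition or a convex combination of the $T_i$. They proved strong convergence when $\alpha_k$ stays away from $0$ and $1$, $t_k\to0$ and $\sum t_k=\infty$.

Speed is usually measured by the residual $\|x_n-Tx_n\|$. Let $C=H$ and $x_0=0$. Sabach and Shtern [15] obtained the order $1/n$ for (1.2), and Lieder [11] proved the bound $2\|x^*\|/(n+1)$ for $t_k=1/(k+2)$. Park and Ryu [14] showed that no deterministic algorithm does better in high dimension. Jang and Ryu [10] extended this to algorithms that use derivatives of $T$.

These results do not control the norm of the iterates as sharply as (1.1) does, for which $\|x_t\|\le\|x^*\|$. That inequality makes every iterate a certified lower bound for the size of a solution. Together with a vanishing residual, it also implies strong convergence. It is the basis of the hybrid projection methods of Haugazeau [9], Bauschke and Combettes [1], Nakajo and Takahashi [12], and Takahashi et al. [16]. The simplest of them is
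$$x_{k+1}=P_{\Omega_k}0,\qquad \Omega_k=\{v:\ \|Tx_k-v\|\le\|x_k-v\|,\ \langle v-x_k,x_k\rangle\ge0\}. \tag{1.4}$$
Here $\|x_k-Tx_k\|^2\le4(\|x_{k+1}\|^2-\|x_k\|^2)$, so the best of the first $n$ iterates has residual at most $2\|x^*\|/\sqrt n$. A related requirement appears in simple bilevel optimization, where Zhang et al. [20] obtained the single-level complexity up to logarithmic factors. There, however, only the final output is restricted.

We ask how far the rate of (1.3) can be improved if all iterates must satisfy $\|x_k\|\le\|x^*\|$, and whether another algorithm can do better. The answer is $n^{-2/3}$. Scheme (1.3) attains this order with $t_k$ of order $k^{-2/3}$, which improves on the estimate $n^{-1/2}$ for (1.4). In infinite dimension, no deterministic algorithm that evaluates $T$ only in this ball is faster, unless it is given more information, such as the value of $\|x^*\|$.

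More generally, allow $\|x_k\|\le(1+\delta_k)\|x^*\|$ with nonincreasing $\delta_k\in[0,1]$. We prove a lower bound of order
$$\Big(n^{2/3}+\sum_{k<n}\sqrt{\delta_k}\Big)^{-1},$$
and show that (1.3) attains it whenever $(k+1)\delta_k$ is nondecreasing. As far as we know, the only earlier lower bound that applies to such algorithms is the general one of order $1/n$.

Section 2 defines the class of algorithms and gives two lemmas. Section 3 contains the lower bounds and the matching parameters. Section 4 treats hybrid projection methods and the multiple-set split feasibility problem, and Section 5 concludes.

## 2. Preliminaries

We write $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $a_+=\max\{a,0\}$. The projection onto a nonempty closed convex set $C$ satisfies
$$\langle x-P_Cx,\,v-P_Cx\rangle\le0\quad(v\in C),\qquad \|P_Cx-P_Cy\|^2\le\langle P_Cx-P_Cy,\,x-y\rangle . \tag{2.1}$$
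We also use the inequality
$$(a+b)^2\le\frac{a^2}{1-\theta}+\frac{b^2}{\theta},\qquad 0<\theta<1. \tag{2.2}$$
Throughout, $1\ge\delta_0\ge\delta_1\ge\dots\ge0$ are given tolerances, and
$$D_n=n^{2/3}+\sum_{k=0}^{n-1}\sqrt{\delta_k},\qquad n\ge1 .$$

**Definition 2.1.** A *method with $n$ evaluations* consists of a point $x_0\in H$ and arbitrary maps $\Phi_k:H^k\to H$, $1\le k\le n$. Applied to $T:H\to H$, it produces
$$x_k=\Phi_k(Tx_0,\dots,Tx_{k-1}).$$
The method is *inner*, with tolerances $\{\delta_k\}$, if
$$\|x_k\|\le(1+\delta_k)\|x^*\|,\qquad 0\le k<n,$$
for every nonexpansive $T$ that has a fixed point.

The rules may depend on $n$, and the output $x_n$ is unrestricted.

The first lemma says that an inner method has to follow the path (1.1). For $z\ne0$, put
$$K(z)=\{x:\langle x-z,z\rangle\le0\}.$$
This half-space contains $B_{\|z\|}$.

**Lemma 2.2.** *Let $G:H\to H$ be nonexpansive, and let $Gz=\lambda z$ with $z\ne0$ and $\lambda\ge1$. Apply an inner method to $G$. If $k<n$ and $x_0,\dots,x_{k-1}\in K(z)$, then*
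$$\|x_k\|\le(1+\delta_k)\|Gz\| .$$
*If in addition $x_k\notin K(z)$, then*
$$\|x_k-z\|^2\le(1+\delta_k)^2\|Gz\|^2-\|z\|^2 .$$

*Proof.* Since $P_{K(z)}(\lambda z)=z$, the point $Gz$ is fixed by the nonexpansive mapping $GP_{K(z)}$. This mapping agrees with $G$ at $x_0,\dots,x_{k-1}$, so the method produces the same $x_k$ for both. This gives the first inequality. If $\langle x_k,z\rangle>\|z\|^2$, then $\|x_k-z\|^2\le\|x_k\|^2-\|z\|^2$, which gives the second. □

The next lemma describes one step of (1.3). Write $J_tv=P_C((1-t)v)$. Part (iv) is a form of the resolvent identity.

**Lemma 2.3.** *Let $T:C\to C$ be nonexpansive, $p\in\mathrm{Fix}(T)$, $R=\|p\|$ and $\alpha,t\in(0,1]$. For $x\in C$, set*
$$u=Tx,\quad y=J_tu,\quad e=y-x,\quad x'=x+\alpha e,\quad u'=Tx',$$
$$w=J_tu'-x',\qquad d=\|(u'-J_tu')-(u-y)\| .$$
*Then:*

(i) $\|x'-p\|\le\max\{\|x-p\|,R\}$;

(ii) $t\|y\|^2+(1-t)\big(\|u-y\|^2+\|x-p\|^2-\|u-p\|^2\big)\le tR^2+(1-t)\|e\|^2/t$;

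(iii) $\|w\|^2\le(1-\alpha t)\big(\|e\|^2-\alpha^{-1}(d^2+\|x'-x\|^2-\|u'-u\|^2)\big)$;

(iv) $\|J_{t'}v-J_tv\|\le(1-t'/t)\|v-J_tv\|$ *for $v\in H$ and $0<t'\le t$.*

*Proof.* (i) This follows from $\|y-p\|\le(1-t)\|x-p\|+tR$.

(ii) The function $\varphi(v)=t\|v\|^2+(1-t)\|v-u\|^2$ differs from $\|v-(1-t)u\|^2$ by a constant. Hence (2.1) gives $\varphi(y)+\|y-p\|^2\le\varphi(p)$. By (2.2),
$$(1-t)\|x-p\|^2\le\|y-p\|^2+(1-t)\|e\|^2/t .$$
Adding these two inequalities gives (ii).

(iii) Put $v=J_tu'-J_tu$ and $a=\|u'-u\|^2-d^2=2\langle v,u'-u\rangle-\|v\|^2$. By (2.1), $\|v\|^2\le(1-t)\langle v,u'-u\rangle$. Hence $a\ge0$ and $\|v\|^2\le(1-t)a$. Since $w=v+(1-\alpha)e$, the Cauchy–Schwarz inequality gives
$$\|w\|^2\le\big(\alpha(1-t)+1-\alpha\big)\big(a/\alpha+(1-\alpha)\|e\|^2\big).$$
This is (iii), because $\|x'-x\|=\alpha\|e\|$.

(iv) Put $c=J_tv$. By (2.1), $c$ is also the projection onto $C$ of $c+(t'/t)((1-t)v-c)$. This point differs from $(1-t')v$ by $(1-t'/t)(c-v)$, and $P_C$ is nonexpansive. □

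## 3. Main results

We first prove the lower bounds, and then choose parameters in (1.3) that attain them.

### 3.1. Lower bounds for inner methods

Both proofs divide time into blocks of equal length $M$. Fix $n\ge1$ and put
$$M=\lceil60D_n\rceil\le61D_n,\qquad m=\Big\lfloor\frac{n-1}{M}\Big\rfloor,\qquad \varepsilon_i=\Big(\delta_{iM}+\frac1M\Big)^{1/2}\quad(1\le i\le m).$$
Then $mM<n\le(m+1)M$. Since $\{\delta_k\}$ is nonincreasing and $M\ge n^{2/3}$,
$$\sum_{i=1}^m\varepsilon_i\le\frac1M\sum_{k<n}\sqrt{\delta_k}+\frac{n}{M^{3/2}}\le\frac{D_n}{M}\le\frac1{60}. \tag{3.1}$$

In the first construction, the path (1.1) bends into a new direction in each of $m$ thin spherical shells. By Lemma 2.2, an inner method cannot leave a shell before it finds this direction, and finding it takes $M$ evaluations. The shells must be handled one after another, because the method cannot evaluate the mapping in a later shell.

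Shift operators and the delayed choice of a basis are standard tools for lower bounds [13, 14], and long chains were placed in series by Carmon et al. [4]. What we add is Lemma 2.2 and the activation of the chains by the norm.

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space and $n\ge1$. For every inner method with $n$ evaluations, there is a nonexpansive mapping $T:H\to H$ with $1\le\|x^*\|\le6$ such that*
$$\|x_n-Tx_n\|\ge\frac{\|x^*\|}{40000\,D_n}.$$

*Proof.* The proof has five steps.

**Step 1. The mapping.** Put
$$\tau=\frac1{500M},\qquad w_i=30\varepsilon_i,\qquad r_1=3,\qquad r_{i+1}=r_i+2w_i\quad(1\le i\le m).$$
By (3.1), $r_{m+1}\le4$. For $\rho\ge0$, define
$$b_0(\rho)=\sqrt{99\tau},\qquad b_i(\rho)=\sqrt\tau\,\min\{(\rho-r_i)_+,\,w_i\}\quad(1\le i\le m),$$
and let $S(\rho)=\sum_{i=0}^mb_i(\rho)^2$. The intervals $[r_i,r_i+w_i]$ are disjoint subsets of $[3,4]$. Therefore
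$$\sum_{i=0}^m|b_i(\rho)-b_i(\rho')|^2\le\tau|\rho-\rho'|^2,\qquad 99\tau\le S(\rho)\le100\tau .$$

Let $\{e_{i,j}:0\le i\le m,\ j\ge1\}$ be an orthonormal system, to be chosen in Step 3. Define
$$Gx=(1-\tau)\sum_{i=0}^m\sum_{j\ge1}\langle x,e_{i,j}\rangle e_{i,j+1}+\sum_{i=0}^mb_i(\|x\|)e_{i,1}. \tag{3.2}$$
The two sums are orthogonal and $(1-\tau)^2+\tau\le1$, so $G$ is nonexpansive. If $P$ is the projection onto the closed span of the system, then
$$\|Gx\|^2=(1-\tau)^2\|Px\|^2+S(\|x\|)\le\|x\|^2+100\tau. \tag{3.3}$$
For $x\in B_5$, the equality in (3.3) gives $\|Gx\|^2\ge\|Px\|^2+49\tau\ge(\|Px\|+4\tau)^2$. Since $PGx=Gx$, we obtain
$$\|x-Gx\|\ge\|Px-Gx\|\ge4\tau,\qquad x\in B_5. \tag{3.4}$$

**Step 2. The path.** For $\rho\in[1,5]$, define $\lambda>0$ by $\lambda^2\rho^2=(1-\tau)^2\rho^2+S(\rho)$. Then $\lambda>1$, because $S(\rho)>2\tau\rho^2$. Put $\theta=(1-\tau)/\lambda$ and
$$z(\rho)=\frac1\lambda\sum_{i=0}^m\sum_{j\ge1}b_i(\rho)\theta^{j-1}e_{i,j}.$$
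Since $1-\theta^2=S(\rho)/(\lambda^2\rho^2)$, we have $\|z(\rho)\|=\rho$. Comparing coefficients in (3.2) now gives $Gz(\rho)=\lambda z(\rho)$.

Moreover $1-\theta^2\le100\tau$, so $\theta^{2M}\ge1-100\tau M=4/5$. Hence
$$\sum_{j>M}\langle z(\rho),e_{i,j}\rangle^2=\theta^{2M}\frac{\rho^2b_i(\rho)^2}{S(\rho)}\ge\frac45\cdot\frac{\rho^2b_i(\rho)^2}{S(\rho)}. \tag{3.5}$$

**Step 3. Choice of the orthonormal system.** Apply the method to $G$. Put $o_0=0$. For $i\ge1$, let $o_i$ be the first $k<n$ with $\|x_k\|>r_i$, and let $o_i=\infty$ if there is none. We choose the system during the run so that
$$\langle x_k,e_{i,j}\rangle=0\qquad\text{whenever } k<n \text{ and } k<o_i+j. \tag{3.6}$$

Suppose that $x_0,\dots,x_k$ are known, where $k<n$. For each $i$ with $o_i\le k$, choose a unit vector $e_{i,k-o_i+1}$ orthogonal to $x_0,\dots,x_k$ and to all vectors chosen so far. All later choices will also be orthogonal to $x_k$.

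At $x=x_k$, the first sum in (3.2) then contains only terms with $j\le k-o_i$, and the second only terms with $o_i\le k$. So $Gx_k$ is determined by the vectors already chosen, and the method yields $x_{k+1}$. At the end, choose the remaining vectors orthonormal, and orthogonal to $x_0,\dots,x_{n-1}$ and to the earlier ones. This is possible because $H$ is infinite-dimensional, and it gives (3.6).

**Step 4. The method crosses at most one shell in each block.** We prove by induction on $i=1,\dots,m+1$ that
$$\|x_k\|\le r_i\qquad\text{for all } k<\min\{iM,n\}. \tag{3.7}$$

For $i=1$, let $z=z(1)$. This unit vector lies in the closed span of the $e_{0,j}$. By (3.5), its component with $j\le M$ has squared norm at most $1/5$.

Let $k<\min\{M,n\}$ and suppose that $x_0,\dots,x_{k-1}\in K(z)$. Lemma 2.2 and (3.3) give $\|x_k\|^2\le4(1+100\tau)<5$. By (3.6), $\langle x_k,z\rangle\le\|x_k\|/\sqrt5<1$, so $x_k\in K(z)$. Induction on $k$ proves (3.7) for $i=1$.

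Now assume (3.7) for some $i\le m$. Then $o_i\ge iM$. Put $\rho=r_i+w_i\in[3,4]$ and $z=z(\rho)$. For $k<iM$, we have $x_k\in B_\rho\subset K(z)$.

Let $iM\le k<\min\{(i+1)M,n\}$ and suppose that $x_0,\dots,x_{k-1}\in K(z)$. By (3.3),
$$(1+\delta_k)^2\|Gz\|^2\le\rho^2+48\delta_{iM}+400\tau\le\rho^2+48\varepsilon_i^2 .$$
Thus Lemma 2.2 gives $\|x_k\|\le\rho+w_i=r_{i+1}$. If $x_k\notin K(z)$, it also gives $\|x_k-z\|^2\le48\varepsilon_i^2$.

However, (3.6) shows that $x_k$ is orthogonal to $e_{i,j}$ for all $j>M$. By (3.5),
$$\|x_k-z\|^2\ge\frac45\cdot\frac{9\tau w_i^2}{100\tau}>64\varepsilon_i^2 .$$
Hence $x_k\in K(z)$, and induction on $k$ proves (3.7) for $i+1$.

Taking $i=m+1$, we conclude that $x_0,\dots,x_{n-1}\in B_4$.

**Step 5. The output.** For $\rho\in\{4,5\}$, put $T_\rho=GP_{B_\rho}$. Both mappings agree with $G$ on $B_4$, so the method produces the same $x_n$ for both.

The point $Gz(\rho)=\lambda z(\rho)$ is fixed by $T_\rho$, and its norm is less than $5.1$ by (3.3). By (3.4), $T_\rho$ has no fixed point in $B_4$.

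If $\|x_n\|\le5$, take $T=T_5$. Then (3.4) gives $\|x_n-Tx_n\|\ge4\tau$. If $\|x_n\|>5$, take $T=T_4$. Then $\|Tx_n\|<4.5$ by (3.3), and the same bound holds. In both cases,
$$\|x_n-Tx_n\|\ge\frac1{125M}\ge\frac1{7625D_n}\ge\frac{\|x^*\|}{40000D_n}.\qquad\square$$

**Remark 3.2.**

(1) By (3.3) and (3.4), each mapping $GP_{K(z)}$ used through Lemma 2.2 has $1\le\|x^*\|\le6$. So the theorem remains true if the method is told these bounds and has to be inner only for such mappings.

(2) Exact knowledge of $R=\|x^*\|$ does remove the barrier. For $n\ge2$ and $t=2\log n/n$, the contraction $x\mapsto P_{B_R}((1-t)Tx)$ has the fixed point $x_t$ of (1.1). Iterating it $n$ times from $0$ gives the residual $O(R\log n/n)$.

(3) The theorem holds within the class of firmly nonexpansive mappings, with $80000$ in place of $40000$. Indeed, $(I+T)/2$ has the same fixed points as $T$ and half its residual, and a value of either mapping determines the value of the other.

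For the iteration (1.3), two dimensions suffice.

**Theorem 3.3.** *Let $H=C=\mathbb R^2$ and $x_0=0$. In (1.3), let $\alpha_k,t_k\in[0,1]$ be arbitrary functions of $Tx_0,\dots,Tx_k$. If the first $n$ steps form an inner method, then there is a nonexpansive $T$ with $x^*\ne0$ and*
$$\|x_n-Tx_n\|\ge\frac{\|x^*\|}{1000\,D_n}.$$

*Proof.* Put $\tau=1/(4M)$ and
$$G(\xi,\zeta)=(\xi+\tau,\ (1-\tau)\zeta+\tau),\qquad z(s)=\Big(s,\frac s{1+s}\Big),\qquad K_s=K(z(s))\quad(s\ge1).$$
Then $G$ is nonexpansive and $Gz(s)=(1+\tau/s)z(s)$. Apply the method to $G$ and write $x_k=(\xi_k,\zeta_k)$. We have $\xi_k\ge0$, $0\le\zeta_k\le1$ and $\|x_{k+1}\|\le\|x_k\|+\sqrt2\,\tau$.

The linear functional $f_s(\xi,\zeta)=\xi-(1+s)\zeta$ satisfies $f_s(Gx)=(1-\tau)f_s(x)+\tau(\xi-s)$. Since $x_{k+1}$ is a convex combination of $0$, $x_k$ and $Gx_k$,
$$f_s(x_{k+1})_+\le f_s(x_k)_++\tau(\xi_k-s)_+ . \tag{3.8}$$
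A point with $f_s\le0$ and $\xi>s$ exceeds $z(s)$ in both coordinates, so it lies outside $K_s$. Hence (3.8) and induction give the implication
$$x_0,\dots,x_{l-1}\in K_s\ \Longrightarrow\ f_s(x_l)\le0\ \text{ and }\ \xi_k\le s\ \ (k<l). \tag{3.9}$$
Also, a point of $K_s$ with $\xi\le s$ lies in $K_{s'}$ for every $s'>s$. Indeed, $z(s')$ is a nonnegative combination of $z(s)$ and $(1,0)$, so $\langle x-z(s),z(s')\rangle\le0$, while $\langle z(s)-z(s'),z(s')\rangle\le0$.

Put $s_1=1$ and $s_{i+1}=s_i+50\varepsilon_i$. By (3.1), $s_{m+1}\le2$. We claim that $x_k\in K_{s_i}$ for $k<\min\{iM,n\}$ and $1\le i\le m+1$. For $i=1$, this follows from $\|x_k\|\le\sqrt2\,M\tau<1$.

Assume the claim for some $i\le m$, and write $s=s_i$, $s'=s_{i+1}$. Suppose that $k<\min\{(i+1)M,n\}$ is the first index with $x_k\notin K_{s'}$. By (3.9) and the observation after it, $k\ge iM$.

Applying (3.9) to $s$ and to $s'$ gives $f_s(x_{iM})\le0$ and $\xi_j\le s'$ for $j<k$. By (3.8), $f_s(x_k)\le M\tau(s'-s)=(s'-s)/4$. On the other hand,
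$$f_s(z(s'))=\frac{s'(s'-s)}{1+s'}\ge\frac{s'-s}2 .$$
Since $\|f_s\|^2\le10$, it follows that $\|x_k-z(s')\|^2\ge(s'-s)^2/160>15\varepsilon_i^2$. But $\|z(s')\|^2<5$, so Lemma 2.2 gives
$$\|x_k-z(s')\|^2\le5\big((1+\delta_{iM})^2(1+\tau)^2-1\big)\le15\varepsilon_i^2 .$$
This contradiction proves the claim.

By (3.9), $\xi_k\le2$ for $k<n$, and so $x_0,\dots,x_n\in B_3\subset K_3$. Take $T=GP_{K_3}$. It gives the same iterates, does not fix $0$, and fixes $Gz(3)$, whose norm is less than $4$. Finally,
$$\|x_n-Tx_n\|\ge\tau\ge\frac1{244D_n}\ge\frac{\|x^*\|}{1000D_n}.\qquad\square$$

### 3.2. Optimal parameters for the relaxed iteration

Residual estimates obtained by tracking a regularized equation are well known; see [2, 6, 15]. To keep the iterates inside the ball, we compare the tracking error with the displacement $\|u-y\|$ in Lemma 2.3(ii). The origin need not belong to $C$.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Assume that $(k+1)\delta_k$ is nondecreasing. Fix $\alpha\in(0,1]$, put $k_0=\lfloor8/\alpha\rfloor$ and $\eta_k=\sqrt{\delta_{k+k_0}}$, and define*
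$$t_0=1,\qquad \frac1{t_{k+1}}=\frac1{t_k}+\frac\alpha{24}\max\{\sqrt{t_k},\,\eta_k\}. \tag{3.10}$$
*Let $\{x_k\}$ be generated by (1.3) with $\alpha_k=\alpha$ and $x_0=P_C0$. Then, for all $k\ge0$ and $n\ge1$,*
$$\|x_k\|\le(1+\delta_k)\|x^*\|,\qquad \|x_n-Tx_n\|\le\frac{192\,\|x^*\|}{\alpha D_n}.$$

*Proof.* Write $R=\|x^*\|$ and
$$u_k=Tx_k,\qquad y_k=J_{t_k}u_k,\qquad e_k=y_k-x_k,\qquad g_k=\|u_k-y_k\| .$$
We have $\|x_0\|\le R$ and $\|x_0-x^*\|\le R$. By Lemma 2.3(i), $\|x_k-x^*\|\le R$, and hence $\|u_k\|\le2R$. Since $u_k\in C$,
$$\|u_k-J_tu_k\|\le2tR,\qquad 0<t\le1. \tag{3.11}$$

**Step 1. The parameters.** By (3.10) and convexity, $t_{k+1}^{-3/2}\ge t_k^{-3/2}+\alpha/16$. Thus $1/t_n\ge(\alpha/24)n^{2/3}$. Also,
$$\frac1{t_n}\ge1+\frac\alpha{24}\Big(\sum_{k<n}\sqrt{\delta_k}-k_0\Big)\ge\frac\alpha{24}\sum_{k<n}\sqrt{\delta_k}.$$
Together these give
$$t_n\le\frac{48}{\alpha D_n}. \tag{3.12}$$

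Put $l=k+k_0+1$. The assumption on $\{\delta_k\}$ gives $\eta_{k+1}\ge\sqrt{l/(l+1)}\,\eta_k\ge(1-\frac1{2l})\eta_k$. Since $8/t_k\le8+\alpha k/3\le\alpha l$, we obtain
$$\eta_{k+1}\ge(1-\alpha t_k/16)\eta_k. \tag{3.13}$$

**Step 2. The tracking error.** We show that
$$\|e_k\|^2\le\tfrac12t_kg_k^2+\eta_k^2t_k^2R^2. \tag{3.14}$$
This holds for $k=0$ because $e_0=0$. Assume it for $k$, and apply Lemma 2.3 with $x=x_k$ and $t=t_k$. Put
$$h=\|u_{k+1}-J_tu_{k+1}\|,\qquad W=\big(\tfrac12th^2+\eta_k^2t^2R^2\big)^{1/2}.$$
Since $g_k\le h+d$, inequality (2.2) with $\theta=\alpha t/2$ gives
$$\|e_k\|^2\le\frac{W^2}{1-\alpha t/2}+\frac{d^2}\alpha .$$
By Lemma 2.3(iii), $\|w\|^2\le(1-\alpha t/2)W^2$, so $\|w\|\le(1-\alpha t/4)W$.

Let $\omega=1-t_{k+1}/t$. By (3.10), $\omega\le(\alpha t/24)\max\{\sqrt t,\eta_k\}$. We have $\sqrt t\,h\le2W$, and (3.11) gives $\eta_kh\le2W$. Hence $\omega h\le\alpha tW/12$. Lemma 2.3(iv) now yields
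$$\|e_{k+1}\|\le\|w\|+\omega h\le(1-\alpha t/6)W,\qquad g_{k+1}\ge(1-\omega)h .$$
By the second inequality and (3.13), the square root of the right side of (3.14) at $k+1$ is at least
$$(1-\omega)^{3/2}(1-\alpha t/16)W\ge(1-\alpha t/8)W .$$
This proves (3.14) for $k+1$.

**Step 3. The two estimates.** Lemma 2.3(ii) and (3.14) give $\|y_k\|^2\le(1+\eta_k^2)R^2$, so $\|y_k\|\le(1+\eta_k^2/2)R$. If $\|x_k\|\le(1+\eta_k^2)R$, then (3.13) gives
$$\|x_{k+1}\|\le\big(1+(1-\alpha/2)\eta_k^2\big)R\le(1+\eta_{k+1}^2)R .$$
Since $\eta_k^2\le\delta_k$, the norm bound follows by induction.

By (3.11) and (3.14), $g_n\le2t_nR$ and $\|e_n\|\le2t_nR$. Thus $\|x_n-Tx_n\|\le4t_nR$, and (3.12) completes the proof. □

Let $\mathcal E_n$ be the infimum, over inner methods with $n$ evaluations, of the worst-case ratio $\|x_n-Tx_n\|/\|x^*\|$ for nonexpansive $T:H\to H$ with $x^*\ne0$. Theorem 3.1 and Theorem 3.4 with $\alpha=1$ determine its order.

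**Corollary 3.5.** *If $H$ is infinite-dimensional and $(k+1)\delta_k$ is nondecreasing, then*
$$\frac1{40000D_n}\le\mathcal E_n\le\frac{192}{D_n}.$$
*In particular, up to absolute constants:*

(i) *if $\delta_k=0$, then $\mathcal E_n\asymp n^{-2/3}$;*

(ii) *if $\delta_k=(k+1)^{-\mu}$ with $0\le\mu\le1$, then $\mathcal E_n\asymp n^{-\max\{2/3,\,1-\mu/2\}}$;*

(iii) *if $\delta_k=\delta\in[0,1]$, then the number of evaluations needed to guarantee the residual $\varepsilon\|x^*\|$, $0<\varepsilon<1$, is of order $\varepsilon^{-1}(\varepsilon+\delta)^{-1/2}$.*

**Remark 3.6.**

(1) The step with $t_0=1$ leaves $x_0$ unchanged. After it, $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$. For $\alpha<1$, these parameters satisfy the conditions of [17, Theorems 3.1 and 3.4]. Theorem 3.4 adds a norm bound and a rate to those results, for $T=T_N\cdots T_1$ and for $T=\sum\lambda_iT_i$ with constant weights. The residual is that of the combined mapping $T$.

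(2) The lower bound applies to all four schemes (3.1), (3.2), (3.7) and (3.8) of [17] with $C=H$, for every choice of parameters that makes them inner. Take $T$ firmly nonexpansive as in Remark 3.2(3). Use the family $T,I,\dots,I$ for the first scheme and $T,\dots,T$ for the others.

## 4. Applications

If a closed convex set $\Omega$ contains $\mathrm{Fix}(T)$, then $\|P_\Omega0\|\le\|x^*\|$. Theorem 3.1 with $\delta_k=0$ therefore gives the following bound for hybrid projection methods.

**Corollary 4.1.** *Let $H$ be infinite-dimensional. Suppose that a method with $n$ evaluations evaluates each nonexpansive $T$ only at projections of the origin onto closed convex supersets of $\mathrm{Fix}(T)$. Then, for some nonexpansive $T$ with $x^*\neq0$, its output satisfies*
$$\|x_n-Tx_n\|\ge\frac{\|x^*\|}{40000\,n^{2/3}} .$$

This covers (1.4) and the single-mapping methods of [12, 16], however many cuts are stored and however the output is formed. By translation, the origin can be replaced by any anchor.

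We next consider the application treated in [17], where the barrier disappears. The multiple-set split feasibility problem of Censor et al. [5] asks for
$$x\in\bigcap_{i=1}^NC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^{N'}Q_j. \tag{4.1}$$
Here $A$ is a nonzero bounded linear operator between real Hilbert spaces, and all the sets are closed and convex. Fix $\beta_j>0$ and put
$$q(x)=\tfrac12\sum_j\beta_j\,\mathrm{dist}(Ax,Q_j)^2,\qquad L=\|A\|^2\sum_j\beta_j .$$
Following Xu [18], let $T_i=P_{C_i}(I-\gamma\nabla q)$ with $0<\gamma<2/L$. We consider two choices of $T$, each with an associated integer $\ell$:

- the composition $T=T_N\cdots T_1$, with $\ell=2N$;
- the average $T=\sum_i\lambda_iT_i$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$, with $\ell=2$.

In both cases, put $\nu=\min\{1,2-\gamma L\}$ and $\kappa=(2\ell+1)/\nu$.

**Lemma 4.2.** *Assume that (4.1) is consistent. There is a map $s$ with values in a Hilbert space, vanishing exactly at the solutions of (4.1), such that for all $x$ and $\tilde x$,*
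$$\|Tx-T\tilde x\|^2+\|s(x)-s(\tilde x)\|^2\le\|x-\tilde x\|^2,\qquad \|x-Tx\|^2\le\kappa\|s(x)\|^2, \tag{4.2}$$
$$\langle x-Tx,v\rangle\ge-\kappa\|s(x)\|\,\|s(x)-s(\tilde x)\|\qquad\text{for } v\in\{x-\tilde x,\ Tx-T\tilde x\}. \tag{4.3}$$

*Proof.* The mapping $T$ is a composition of $\ell$ mappings of the form $I-E^*(I-P_Z)E$, where $Z$ is closed and convex and $E$ is linear with $\|E\|^2\le2-\nu$:

- for $P_{C_i}$, take $E=I$ and $Z=C_i$;
- for $\sum\lambda_iP_{C_i}$, take $Ex=(\sqrt{\lambda_i}\,x)_i$ and $Z=\prod\sqrt{\lambda_i}\,C_i$;
- for $I-\gamma\nabla q$, take $Ex=(\sqrt{\gamma\beta_j}\,Ax)_j$ and $Z=\prod\sqrt{\gamma\beta_j}\,Q_j$.

Number the factors in the order of application, and set
$$x^0=x,\qquad g_i=(I-P_{Z_i})E_ix^{i-1},\qquad x^i=x^{i-1}-E_i^*g_i .$$
Then $x^\ell=Tx$. The map $s(x)=\sqrt\nu\,(g_1,\dots,g_\ell)$ vanishes exactly when $x$ solves (4.1).

Let $\Delta$ denote a quantity for $x$ minus the same quantity for $\tilde x$. By (2.1),
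$$\langle E_i^*g_i,\Delta x^{i-1}\rangle\ge\langle g_i,\Delta g_i\rangle. \tag{4.4}$$
Adding the same inequality with $x$ and $\tilde x$ exchanged gives $\langle E_i^*\Delta g_i,\Delta x^{i-1}\rangle\ge\|\Delta g_i\|^2$. Hence $\|\Delta x^i\|^2\le\|\Delta x^{i-1}\|^2-\nu\|\Delta g_i\|^2$, and summation gives the first part of (4.2).

By the Cauchy–Schwarz inequality,
$$\sum_i\|E_i^*g_i\|\le\sqrt{2\ell/\nu}\,\|s(x)\|,\qquad \sum_i\|E_i^*\Delta g_i\|\le\sqrt{2\ell/\nu}\,\|\Delta s\| .$$
Since $x-Tx=\sum_iE_i^*g_i$, the second part of (4.2) follows. For either choice of $v$, we also get $\|v-\Delta x^{i-1}\|\le\sqrt{2\ell/\nu}\,\|\Delta s\|$. Therefore (4.4) gives
$$\langle x-Tx,v\rangle\ge\sum_i\langle g_i,\Delta g_i\rangle-\frac{2\ell}\nu\|s(x)\|\,\|\Delta s\|\ge-\kappa\|s(x)\|\,\|\Delta s\|.\qquad\square$$

**Theorem 4.3.** *Assume that (4.1) is consistent, and let $x^*$ be its minimum-norm solution. Let $T$ be the composition or the average above, let $\alpha\in(0,1]$, and define*
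$$x_0=0,\qquad x_{k+1}=(1-\alpha)x_k+\alpha(1-t_k)Tx_k,\qquad t_k=\frac{5\kappa}{5\kappa+\alpha k}.$$
*Then $\{x_k\}$ converges strongly to $x^*$, and for all $k\ge0$,*
$$\|x_k\|\le\|x^*\|,\qquad \|x_k-Tx_k\|\le\frac{15\kappa}{5\kappa+\alpha k}\,\|x^*\| .$$

*Proof.* By (4.2) with $\tilde x=x^*$, $\mathrm{Fix}(T)$ is the solution set of (4.1). Use the notation $R,u_k,y_k,e_k$ of Theorem 3.4 with $C$ the whole space. As there, $\|x_k-x^*\|\le R$ and $\|u_k\|\le2R$. Put $\sigma_k=\|s(x_k)\|$. We claim that
$$\|e_k\|^2\le\tfrac14t_k\sigma_k^2. \tag{4.5}$$

This is clear for $k=0$. Assume it for $k$, and write
$$t=t_k,\quad \sigma=\sigma_{k+1},\quad b=\|s(x_{k+1})-s(x_k)\|,\quad a=x_{k+1}-u_{k+1},\quad \rho=\frac t{t_{k+1}}-1=\frac{\alpha t}{5\kappa}.$$
The vector $w=(1-t)u_{k+1}-x_{k+1}$ satisfies
$$(1+\rho)e_{k+1}=w-\rho a,\qquad w=(1-t)(u_{k+1}-u_k)+\frac{1-\alpha}\alpha(x_{k+1}-x_k).$$

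Since $\sigma_k\le\sigma+b$, inequalities (4.5) and (2.2) give
$$\|e_k\|^2\le\frac{t\sigma^2}{4(1-\alpha t/2)}+\frac{b^2}{2\alpha}.$$
By Lemma 2.3(iii) and (4.2),
$$\|w\|^2\le\frac t4\Big(1-\frac{\alpha t}2\Big)\sigma^2-(1-\alpha t)\frac{b^2}{2\alpha}.$$
By (4.3) and the second formula for $w$,
$$-2\rho\langle w,a\rangle\le(1-\alpha t)\frac{2\rho\kappa\sigma b}\alpha\le(1-\alpha t)\frac{b^2}{2\alpha}+\frac{2\rho^2\kappa^2\sigma^2}\alpha .$$
Adding these estimates and using $\|a\|^2\le\kappa\sigma^2$, we obtain
$$(1+\rho)^2\|e_{k+1}\|^2\le\Big(\frac t4-\frac{\alpha t^2}8+\frac{3\alpha t^2}{25}\Big)\sigma^2\le\frac t4\sigma^2 .$$
Since $t=(1+\rho)t_{k+1}$, this proves (4.5) for $k+1$.

Lemma 2.3(ii), (4.2) and (4.5) now give
$$t_k\|y_k\|^2+\tfrac34(1-t_k)\sigma_k^2\le t_kR^2 .$$
Hence $\|y_k\|\le R$, and so $\|x_k\|\le R$ by convexity.

The same inequality gives $\sigma_k^2\le3t_kR^2$ when $t_k\le1/2$. When $t_k>1/2$, this bound follows from $\sigma_k\le\|x_k-x^*\|\le R$. Thus $\|e_k\|\le t_kR$, and
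$$\|x_k-Tx_k\|\le\|e_k\|+t_k\|u_k\|\le3t_kR .$$

By the demiclosedness principle, every weak cluster point of $\{x_k\}$ is a fixed point of norm at most $R$, and so equals $x^*$. Together with $\|x_k\|\le\|x^*\|$, this gives strong convergence. □

## 5. Conclusions

For deterministic algorithms in an infinite-dimensional Hilbert space, keeping all evaluations in the ball of unknown radius $\|x^*\|$ changes the optimal residual order from $1/n$ to $n^{-2/3}$. The relaxed iteration (1.3) attains this order, so memory and adaptivity can improve only the constant. The obstruction is that an inner method must follow Browder's path. For the composite and simultaneous mappings of a consistent multiple-set split feasibility problem, the order $1/n$ is available inside the ball. We have not determined the best constants, and we have not considered randomized methods.
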